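# A Short Proof of the BV-LASSO Regret Bound for Contextual Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit contextual online learning with a nonparametric reward that depends on only $d_x^*$ of the $d_x$ coordinates of the covariate. For a scalar decision, Li, Chen and Hong (2023) showed that selecting variables by binning and voting LASSO (BV-LASSO) leads to regret $O(T^{1-1/(d_x^*+3)}\log T)$. We give a short proof of this theorem for the same algorithm, assumptions and tuning constants. Within a bin, we read the selected set directly from the first-order condition of LASSO. Across bins, one exponential moment controls the vote. The argument needs no matrix inverses, no matrix concentration and no optimization of the weights. It also yields the regret bound under local relevance.

## 1. Introduction

In contextual online learning, a decision maker sees a covariate $x$, picks a decision $y$, and collects a noisy reward with unknown mean $f(x,y)$. A retailer quoting prices to customers with known features is a typical example. For Lipschitz $f$ and scalar $y$, the best possible regret over $T$ periods is roughly $T^{1-1/(d_x+3)}$, which is nearly linear when there are many features. If only $d_x^*$ of them matter, one would like $d_x^*$ to replace $d_x$ in the exponent.

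Li, Chen and Hong (2023), henceforth LCH, achieve this with BV-LASSO. The algorithm divides the covariate space into bins, runs LASSO in each, and lets the bins vote on each variable. Their analysis is long. It studies an $L^2$ projection of $f$, constructs a LASSO solution by block inversion, and verifies an irrepresentable condition using matrix Chernoff bounds. It then solves two constrained optimization problems to analyze the vote.

We replace these steps by two observations.

- **The first-order condition decides the support.** In a small bin, the Gram matrix is close to a multiple of the identity. Taking norms in the first-order condition bounds the estimation error. Inserting that bound into the same equation rules out false positives (Section 5.1).
- **The weights are logarithms of failure bounds.** Each bin therefore contributes at most $3/2$ to the exponential moment of the wrong vote. The total weight is bounded below simply because the bin counts add up to the sample size (Section 5.2).

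No result of LCH is used in the proof. As in their paper, the bandit algorithm run after variable selection is a given subroutine.

## 2. Related Literature

The analysis of LCH is the only earlier proof of the theorem that we know. Ours draws on two further lines of work.

### 2.1 Variable Selection by LASSO

Support recovery for nearly orthogonal designs is classical (Zhao and Yu, 2006; Wainwright, 2009). It is usually proved by constructing a solution with the desired support. Bertin and Lecué (2008) bring this method to local nonparametric regression, and LCH build on their work. From Bertin and Lecué we take the comparison with the Taylor coefficients and the near-orthogonality of the local design.

The first half of our Lemma 1 follows Lounici (2008), who derives a sup-norm bound from the first-order condition and then thresholds the estimator. BV-LASSO does not threshold, so we add a sign argument showing that the unwanted coefficients are exactly zero.

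### 2.2 Weighted Majority Votes

Logarithmic weights for independent voters appear in Nitzan and Paroush (1982). Berend and Kontorovich (2013) bound the error of such votes by an exponential moment. LCH also start from an exponential moment, and the exponent we use is the one their optimization produces. The regret bound turns out to need neither its optimality nor the worst allocation of observations to bins.

## 3. Problem Formulation

Write $d=d_x$. In period $t=1,\dots,T$, the decision maker observes $X_t\in[0,1]^d$, chooses $Y_t\in[0,1]$, and receives $Z_t=f(X_t,Y_t)+\epsilon_t$. The covariates are i.i.d. The regret is
$$
R(T)=\sum_{t=1}^T\mathbb E\Big[\max_y f(X_t,y)-f(X_t,Y_t)\Big].
$$

### 3.1 Assumptions

The six assumptions are those of LCH.

**Assumption 1 (Sub-Gaussian).** The noises are centered, mutually independent, and independent of the covariates. For $u\ge0$, they satisfy $\mathbb P(|\epsilon_t|\ge u)\le2e^{-u^2/(2\sigma^2)}$.

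LCH display only the upper tail, but their proof uses the conditions as written here. A standard consequence, checked in Appendix A, is
$$
\mathbb E e^{s\epsilon_t}\le e^{4\sigma^2s^2}\qquad(s\in\mathbb R).\tag{1}
$$

**Assumption 2 (Continuously Differentiable).** The reward $f$ is of class $C^1$. We put $M=\max|f|$.

**Assumption 3 (Sparse Reward Function).** For some set $J$ of $d_x^*$ indices, $f(x,y)$ depends on $x$ only through $(x_i)_{i\in J}$.

**Assumption 4 (Global Relevance).** For some $C>0$, we have $|\partial_if(x,y)|\ge C$ for all $i\in J$ and all $(x,y)$, where $\partial_i=\partial/\partial x_i$.

**Assumption 5 (Second-order Smoothness).** For some $L>0$ and all $x,x',y$,
$$
|f(x',y)-f(x,y)-\nabla_xf(x,y)^\top(x'-x)|\le L\|x'-x\|_\infty^2.
$$

**Assumption 6 (Regular Covariate).** The density $\mu$ of $X_t$ satisfies $0<\mu_m\le\mu\le\mu_M$ and is $L_\mu$-Lipschitz for $\|\cdot\|_\infty$.

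### 3.2 Online Learning with Variable Selection

The policy has two phases. For the first $n$ periods it plays a fixed decision $y$, and it uses these data to compute an estimate $\hat J$ of $J$. It then starts a contextual bandit subroutine on the variables in $\hat J$.

The subroutine may be any policy whose regret over $\tau$ periods, when given the variables in $J$, is
$$
R_2(\tau)=O\big(\tau^{1-1/(d_x^*+3)}\log\tau\big).\tag{2}
$$
For this purpose LCH use the uniform partition algorithm (Kleinberg, 2005; Lu et al., 2009) or contextual zooming (Slivkins, 2014), both designed for Lipschitz rewards.

## 4. Variable Selection for Global Relevance

This section recalls BV-LASSO and states its guarantees. The tuning constants of LCH are
$$
b_0=2\max\{2(d+1),d^2/4\},\qquad b_2=64\sqrt{7\mu_M/3}\,Ld,
$$
$$
b_1=\min\Big\{\frac{11\mu_m}{10^4(1+d/4)},\ \frac{\mu_m^2}{4608d^2},\ \frac{32L^2d^2}{\sigma^2},\ \frac{22400\mu_ML^2d^3}{\sigma^2}\Big\}.
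$$
We use only the following consequences of these definitions and of $\mu_m\le1\le\mu_M$:
$$
b_0\ge4(d+1),\qquad b_1\le\min\Big\{\frac1{4608d^2},\frac{32L^2d^2}{\sigma^2}\Big\},\qquad b_2\ge96Ld.\tag{3}
$$
We also set
$$
h_0=\min\Big\{\frac12,\ \frac{\mu_m}{3dL_\mu},\ \frac{C}{24b_2}\Big\}.
$$

### 4.1 Binning and Localized LASSO

Let $1/h$ be an integer, and divide $[0,1]^d$ into $N=h^{-d}$ cubes $B_j$ of side $h$. Let $c_j$ be the center of $B_j$, and let $n_j$ count the first-phase covariates in it. For these covariates put $U_t=(X_t-c_j)/h$. With $\lambda=b_2h^2$, each nonempty bin minimizes
$$
\frac1{n_j}\sum_{t\le n:\,X_t\in B_j}(Z_t-\theta_0-U_t^\top\theta)^2+2\lambda\|\theta\|_1\tag{4}
$$
over $\theta_0\in\mathbb R$ and $\theta\in\mathbb R^d$. It reports the support $\hat J_j$ of the minimizing $\theta$.

Let $\mathcal G$ record which bin contains each of $X_1,\dots,X_n$, and put $p_j=b_0\exp(-b_1n_jh^4)$.

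**Proposition 1 (Selection in One Bin).** *Suppose Assumptions 1–3, 5 and 6 hold, $C>0$, and $h\le h_0$. There are failure indicators $F_1,\dots,F_N\in\{0,1\}$, independent given $\mathcal G$, such that $\mathbb P(F_j=1\mid\mathcal G)\le p_j$ and*
$$
F_j=0\quad\Longrightarrow\quad\{i:|\partial_if(c_j,y)|\ge C\}\subseteq\hat J_j\subseteq J.
$$

Under Assumption 4, a bin that does not fail therefore reports exactly $J$.

### 4.2 Weighted Voting

Define scores and their total by
$$
a_j=\max\Big\{0,\log\frac1{2p_j}\Big\},\qquad A=\sum_{j=1}^Na_j.
$$
The weights of LCH are $w_j=a_j/A$. The set $\hat J$ consists of the variables reported by bins of total weight at least $1/2$. If $A=0$, it may be chosen arbitrarily.

**Proposition 2 (Error of the Vote).** *Under Assumptions 1–6, for every $n$ and $h\le h_0$,*
$$
\mathbb P(\hat J\ne J)\le\exp\Big\{\tfrac12\Big(N\big(1+\log(2b_0)\big)-b_1nh^4\Big)\Big\}.
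$$

This is the bound of LCH without their leading factor $d$.

### 4.3 The Regret Bound

LCH take $n=T^{2/3}$ and $h=T^{-1/(3d+6)}$. We make the rounding explicit.

**Theorem 1 (Regret of BV-LASSO).** *Let Assumptions 1–6 hold, and take $n=\lceil T^{2/3}\rceil$, $1/h=\lfloor T^{1/(3d+6)}\rfloor$ and $\lambda=b_2h^2$. Then*
$$
R(T)=O\big(T^{1-1/(d_x^*+3)}\log T\big).
$$
*More precisely, $R(T)\le R_2(T-n)+2M(n+1)$ as soon as*
$$
h\le h_0,\qquad b_1N\ge3+\log(2b_0),\qquad N\ge\log T.\tag{5}
$$

The first assertion is the theorem of LCH. The three conditions in (5) correspond to their three lower bounds on $T$, as Appendix B explains.

## 5. Theoretical Analysis

We use Hoeffding's (1963) inequality in the following form. An average of $m$ independent variables, each confined to an interval of length $\ell$, differs from its mean by at least $u$ with probability at most $2e^{-2mu^2/\ell^2}$.

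### 5.1 Analysis of Localized LASSO

Fix a nonempty bin $B_j$ and number its observations $1,\dots,m$, where $m=n_j$. With coordinates indexed by $0,\dots,d$, set
$$
V_t=(12^{-1/2},U_t),\qquad \beta=(\sqrt{12}\,\theta_0,\theta),\qquad \beta^*=\big(\sqrt{12}\,f(c_j,y),\ h\nabla_xf(c_j,y)\big).
$$
Then $V_t^\top\beta$ is the fitted value in (4), and $V_t^\top\beta^*$ is the first-order Taylor approximation to $f(X_t,y)$ at $c_j$. All coordinates of $V_t$ lie in $[-1/2,1/2]$. Define
$$
D=\frac{12}m\sum_{t=1}^mV_tV_t^\top-I,\qquad r=\frac1m\sum_{t=1}^mV_t(Z_t-V_t^\top\beta^*).
$$

**Lemma 1 (Support from the First-order Condition).** *Suppose that*
$$
\max_i\sum_k|D_{ik}|\le\frac25\qquad\text{and}\qquad\|r\|_\infty<\frac\lambda5.\tag{6}
$$
*Then every minimizer $\hat\beta$ of (4) satisfies $\|\hat\beta-\beta^*\|_\infty<24\lambda$. Moreover, $\hat\beta_i=0$ for each $i\ge1$ with $\beta_i^*=0$.*

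*Proof.* The first-order condition is $\frac1m\sum_tV_t(Z_t-V_t^\top\hat\beta)=\lambda s$. Here $s_0=0$, $\|s\|_\infty\le1$, and $s_i=\operatorname{sign}\hat\beta_i$ whenever $i\ge1$ and $\hat\beta_i\ne0$. In terms of $\delta=\hat\beta-\beta^*$, it reads
$$
\delta=12r-D\delta-12\lambda s.\tag{7}
$$
Taking norms gives $\|\delta\|_\infty<\frac{12}5\lambda+\frac25\|\delta\|_\infty+12\lambda$, that is, $\|\delta\|_\infty<24\lambda$.

Now suppose $i\ge1$ and $\beta_i^*=0\ne\hat\beta_i$. Multiplying coordinate $i$ of (7) by $s_i$ gives
$$
|\hat\beta_i|=s_i\delta_i<\tfrac{12}5\lambda+\tfrac25\cdot24\lambda-12\lambda=0,
$$
which is impossible. ∎

*Proof of Proposition 1.* Let $F_j=1$ if $B_j$ is empty or violates (6), and let $F_j=0$ otherwise. If $i\notin J$, then $\beta_i^*=0$. If $|\partial_if(c_j,y)|\ge C$, then $|\beta_i^*|\ge Ch\ge24\lambda$. Lemma 1 thus gives both inclusions when $F_j=0$.

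From now on we condition on $\mathcal G$. The data in different bins are independent, and hence so are the $F_j$. An empty bin has $p_j>1$, so assume $m\ge1$. Write $\eta=\exp(-2b_1mh^4)$.

**The matrix $D$.** The $U_t$ are i.i.d. on $Q=[-1/2,1/2]^d$, with density $q(u)$ proportional to $\mu(c_j+hu)$. The Lipschitz constant of $q$ is at most $L_\mu h/\mu_m\le1/(3d)$. For $u\in Q$ and $0\le z\le1$, the points of $Q$ within sup-distance $z$ of $u$ have volume at least $z^d$. Therefore
$$
|q(u)-1|\le\frac1{3d}\int_Q\|u-u'\|_\infty\,du'\le\frac1{3d}\int_0^1(1-z^d)\,dz=\frac1{3(d+1)}.
$$
The functions $1,\sqrt{12}u_1,\dots,\sqrt{12}u_d$ are orthonormal on $Q$. So $\mathbb ED_{ik}$ is the integral of $q-1$ against a product of two of them, and Cauchy–Schwarz gives $|\mathbb ED_{ik}|\le1/(3(d+1))$.

Since $|12V_{ti}V_{tk}|\le3$, Hoeffding's inequality gives
$$
\mathbb P\Big(|D_{ik}-\mathbb ED_{ik}|\ge\frac1{15(d+1)}\Big)\le2\exp\Big(-\frac m{4050(d+1)^2}\Big)\le2\eta.
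$$
The last step holds because $4050(d+1)^2\le16200d^2$, while $2b_1h^4\le1/(36864d^2)$ by (3) and $h\le1/2$. Outside these $(d+1)^2$ events, each absolute row sum of $D$ is at most $\frac13+\frac1{15}=\frac25$.

**The vector $r$.** By Assumption 5, $r_i$ is within $Lh^2/8$ of $S_i=\frac1m\sum_tV_{ti}\epsilon_t$. Conditioning on the covariates and using (1), we get $\mathbb Ee^{sS_i}\le e^{\sigma^2s^2/m}$ for all real $s$. The Chernoff bound and (3) yield
$$
\mathbb P(|S_i|\ge16Ldh^2)\le2\exp(-64L^2d^2mh^4/\sigma^2)\le2\eta.
$$
Outside these $d+1$ events, $\|r\|_\infty<17Ldh^2<\lambda/5$.

By the union bound, $F_j=1$ has probability at most $2(d+1)(d+2)\eta\le b_0^2\eta=p_j^2$. Since $\min\{1,p_j^2\}\le p_j$, the proof is complete. ∎

### 5.2 Analysis of Weighted Voting

*Proof of Proposition 2.* Every bin with $F_j=0$ reports $J$. Hence $\hat J\ne J$ forces $\sum_ja_jF_j\ge A/2$.

The scores are determined by $\mathcal G$. If $a_j>0$, then
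$$
\mathbb E[e^{a_jF_j}\mid\mathcal G]\le1+p_je^{a_j}=3/2,
$$
and if $a_j=0$ this expectation equals $1$. Independence and Markov's inequality give
$$
\mathbb P(\hat J\ne J\mid\mathcal G)\le(3/2)^Ne^{-A/2}\le e^{(N-A)/2}.
$$
Finally, summing $a_j\ge b_1n_jh^4-\log(2b_0)$ over $j$ gives $A\ge b_1nh^4-N\log(2b_0)$, whatever the bin counts are. ∎

### 5.3 Analysis of the Regret

*Proof of Theorem 1.* The parameters satisfy $nh^4\ge N^2$. Under (5), Proposition 2 therefore gives $\mathbb P(\hat J\ne J)\le e^{-N}\le1/T$.

Each period costs at most $2M$. The covariates and noises of the second phase are independent of $\hat J$, so
$$
R(T)\le2Mn+R_2(T-n)+2MT\,\mathbb P(\hat J\ne J)\le R_2(T-n)+2M(n+1).
$$
Condition (5) holds for all large $T$, because $N$ grows as a positive power of $T$. The stated rate follows from (2) and $2/3\le1-1/(d_x^*+3)$. ∎

**Remark 1 (Other Parameter Choices).** The explicit bound used only (5) and $nh^4\ge N^2$. It thus also covers the polylogarithmic first phase of LCH, with $1/h=\lceil(\log T)^{1/d}\rceil$ and $n=h^{-(2d+4)}$. For a decision of dimension $d_y$, only $R_2$ changes, and the exponent becomes $1-1/(d_x^*+d_y+2)$.

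## 6. BV-LASSO for Local Relevance

LCH also treat variables that matter only on part of the covariate space.

**Assumption 4′ (Local Relevance).** For some $C>0$ and each $i\in J$, there is a cube $H_i\subseteq[0,1]^d$ of positive volume such that $|\partial_if(x,y)|\ge C$ for all $x\in H_i$ and all $y$.

In this case they lower the voting threshold from $1/2$ to $\xi=1/(2N)$. They also change the scores to
$$
a_j=\log\frac{\xi(1-p_j)}{(1-\xi)p_j}\quad\text{if }p_j\le\xi,\qquad a_j=0\quad\text{otherwise}.
$$

**Theorem 2 (Regret Under Local Relevance).** *Let Assumptions 1–3, 4′, 5 and 6 hold. Use these scores and this threshold, with $n=\lceil T^{2/3}\rceil$, $1/h=\lfloor n^{1/(3d+4)}\rfloor$ and $\lambda=b_2h^2$. Then $R(T)=O(T^{1-1/(d_x^*+3)}\log T)$.*

Proposition 1 applies unchanged. It remains to check that the bins inside $H_i$ carry enough weight, which we do in Appendix C.

## 7. Conclusions

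The regret bound of BV-LASSO follows from the identity (7), scalar tail bounds, and one exponential moment for the vote. The same ingredients handle global and local relevance. The proof also shows that the exact tuning constants are inessential, since any positive constants satisfying (3) give the same rate.

## Appendix A. Proof of Inequality (1)

Integrating the tail bound gives $\mathbb E\epsilon_t^{2k}\le2(2\sigma^2)^kk!$. We also have $e^x\le1+x+2(\cosh x-1)$ and $(2k)!\ge2^k(k!)^2$. Since $\mathbb E\epsilon_t=0$,
$$
\mathbb Ee^{s\epsilon_t}\le1+2\sum_{k\ge1}\frac{s^{2k}\,\mathbb E\epsilon_t^{2k}}{(2k)!}\le1+4\sum_{k\ge1}\frac{(\sigma^2s^2)^k}{k!}\le e^{4\sigma^2s^2}.\qquad∎
$$

## Appendix B. Discussion of the Warm-up Period

This appendix is not needed for any proof. Without rounding, $N=T^{d/(3d+6)}$. The lower bounds on $T$ in the theorem of LCH then say exactly that
$$
b_1N\ge3+\log(2b_0),\qquad N\ge\log T,\qquad h\le b_3.
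$$
The general formula for $b_3$ in their Appendix B.4, evaluated at the values they specify there, gives
$$
b_3=\min\Big\{\frac{C\mu_m}{768Ld\sqrt{21\mu_Md}},\ \frac{\mu_m^2}{3dL_\mu}\Big\},
$$
where the second entry is taken as in their Section 5.1.

The first entry equals $C\mu_m/(36b_2\sqrt d)\le C/(24b_2)$, and the second is at most $\mu_m/(3dL_\mu)$. Also, $b_1N\ge3$ forces $N>1$ and hence $h\le1/2$. Their warm-up condition therefore implies (5).

The printed value of the first entry omits the factor $Ld$ and has $\mu_m$ under the root. This appears to be a misprint. Some dependence on $L$ is necessary, because enlarging $L$ preserves the assumptions while sending the penalty to infinity. The rate in Theorem 1 is stated without a warm-up condition, so it holds under either reading of $b_3$.

## Appendix C. Proof of Theorem 2

It suffices to consider large $T$, so we may assume $h\le h_0$. Put $K=b_1nh^4\ge b_1N^3$. From $\xi\le1/2$ and the definition of the scores, $\log(\xi/p_j)\le a_j\le\log(b_0/p_j)$. In other words,
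$$
b_1n_jh^4-\log(2b_0N)\le a_j\le b_1n_jh^4.\tag{8}
$$
Summing over $j$ gives $K-N\log(2b_0N)\le A\le K$.

**Failing bins have little weight.** We now have $\mathbb E[e^{a_jF_j}\mid\mathcal G]\le1+\xi/(1-\xi)\le1+1/N$. As in Section 5.2,
$$
\mathbb P\Big(\sum_ja_jF_j\ge\xi A\Big)\le\exp\Big\{1-\tfrac12\big(b_1N^2-\log(2b_0N)\big)\Big\}=O(1/T).
$$

**Bins inside $H_i$ have enough weight.** Fix $i\in J$ and let $\rho=\mu_m\operatorname{vol}(H_i)/4$. For small $h$, the bins contained in $H_i$ cover at least half its volume, so their union has probability at least $2\rho$. By Hoeffding's inequality, they receive at least $\rho n$ observations, except with probability $2e^{-2\rho^2n}=O(1/T)$. In that case, (8) shows that for large $T$ their total score is at least
$$
\rho K-N\log(2b_0N)\ge K/N\ge2\xi A.
$$

Outside these exceptional events, $A>0$ and the failing bins have total weight below $\xi$. By Proposition 1, a variable outside $J$ is reported only by failing bins, so it is rejected. Each $i\in J$ is reported by all the non-failing bins inside $H_i$. Their weight exceeds $2\xi-\xi=\xi$, so $i$ is selected.

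Hence $\mathbb P(\hat J\ne J)=O(1/T)$, and the regret decomposition of Section 5.3 finishes the proof. ∎
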